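# The Limits of Bayesian Scoring for Fully Measured Causal Networks under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooper derived a Bayesian score for one causal network with a selection variable and left other networks as an extension. This paper determines how far an efficient extension can go for discrete networks with one childless selection variable and no hidden variables. The structure is fixed, and the ranges of the variables are part of the input.

A graphical criterion divides all such structures into three classes. In the first, a suitable prior gives a closed-form score. In the second, there is in general no closed form built from rational predictions, but a suitable prior allows efficient randomized approximation. In the third, under every prior that meets a mild spread condition, it is NP-hard to approximate the score of $N$ records within a factor $\exp(N^{1-\varepsilon})$. One added arc takes Cooper's example from the first class to the third. In his four-variable setting, it is NP-hard in the worst case even to tell which direction of that arc is overwhelmingly more probable.

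## Introduction

Most databases describe only the entities that passed some filter, such as admission to a hospital. A Bayesian comparison of causal structures must allow for this filter when it computes the probability of the data under each structure, which we call the *score*. Without selection, the score of complete discrete data is given by a simple product formula [6].

Cooper [4] represented the filter by a variable $s$. Three of the structures in his Table 2 have no hidden variable:

$$G_1:\ w\to x\quad y\leftarrow z,\qquad G_2:\ w\to x\to y\leftarrow z,\qquad G_3:\ w\to x\leftarrow y\leftarrow z.$$

Each also has the arcs $x\to s\leftarrow y$. He scored $G_1$ by predicting each record from the preceding ones, and suggested that the other structures could be handled by extension.

We show that no comparable formula exists for $G_2$ or $G_3$, and that their scores are hard to approximate. More generally, we classify every structure that has one childless selection variable and no hidden variables. Table 1 gives the result, in terms defined in the next section.

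*Table 1.* Positive entries hold for a diffuse prior that we construct. Negative entries hold for every diffuse prior and concern worst-case ranges, with one-valued variables allowed. In the examples, $s$ has parents $x$ and $y$.

| Class | Condition | Example | Rational rule | Computing the score |
|---|---|---|---|---|
| 1 | no obstruction, $\mathcal F$ acyclic | $G_1$ | yes | exact, in polynomial time |
| 2 | no obstruction, $\mathcal F$ not acyclic | $x\leftarrow w\to y$ | no | within $1\pm\varepsilon$, in randomized polynomial time |
| 3 | an obstruction | $G_2$, $G_3$ | no | NP-hard within $\exp(N^{1-\varepsilon})$ |

The closest earlier result is in Cooper's later paper [5], which models the unselected cases explicitly. It gives an efficient method when $s$ and its ancestors form a tree. It also proves exact scoring NP-hard, by encoding a Boolean formula in a network and its prior. That network grows with the formula, and the hardness is inherited from probabilistic inference. Our networks are fixed, so inference is easy, and three measured variables can suffice for hardness.

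Lauritzen [15] showed that selection can generate hierarchical log-linear models. Armen and Evans [1] showed that every selected model lies inside such a model and that only the ancestors of $s$ are affected. Building on Evans and Didelez [8], they also exhibited a constraint beyond the log-linear ones.

Selection amounts to conditioning on the parents of $s$ [1], so work on conditional likelihood is also relevant. Greiner, et al. [13] proved its maximization NP-hard when the structure is part of the input. Roos, et al. [16] gave a sufficient graphical condition for a network classifier to equal a logistic regression. Theorem 1(a) below is an analogue of their result. Our main contribution is the converse: every structure that fails our condition is hard.

## Causal Networks with a Selection Variable

A *structure* $G$ is a directed acyclic graph with $d$ nodes. One node is a binary variable $s$ without children, and all the others are measured. Let $T$ be the set of parents of $s$, and let $A\supseteq T$ be the set of measured ancestors of $s$.

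An input gives each measured variable a nonempty finite range. A one-valued range amounts to leaving the variable out. A *cell* is a joint value of the measured variables, and $K$ is the number of cells. The input also contains a database $D$ of $N$ complete records, of which $n_c$ fall in cell $c$. Polynomial time means polynomial in $K+N$, with $G$ fixed.

A *parameterization* assigns a conditional probability table to each node. It determines a population distribution $P$, a selection probability $q$ that depends only on $T$, and a *selected fraction* $\rho=\sum_cP(c)q(c)$, assumed positive. Records are drawn independently from the *selected distribution* $Q=Pq/\rho$.

Let $\mathcal M(G)$ be the set of selected distributions with $P>0$ and $q>0$. Every other selected distribution is a limit of these. The maximum log-likelihood and the score under a prior $\Pi$ on $\mathcal M(G)$ are

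$$\ell(n)=\sup_{Q\in\mathcal M(G)}\sum_c n_c\ln Q(c),\qquad S(D)=\int\prod_cQ(c)^{n_c}\,d\Pi(Q).$$

As in [4], the score is conditional on selection.

### Diffuse priors

We need some condition on the prior, since a point mass makes scoring trivial. A prior, specified for each choice of ranges, is *diffuse* if there is a constant $C$ with the following property. For all ranges, all $0<\delta\le1/2$, and every parameterization with $\rho\ge\delta$ and selected distribution $Q$,

$$\Pi\{Q':Q'\ge(1-\delta)Q\text{ in every cell}\}\ \ge\ \exp\big(-(K/\delta)^C\big).$$

Independent uniform priors on all rows of the tables are diffuse. To see this, call a row *$\gamma$-close* to a given row if it is at least $1-\gamma$ times that row in every entry. All rows are $\gamma$-close to the given ones with probability at least $\gamma^{dK}$. In that event, the joint distribution including $s$ is at least $1-d\gamma$ times the given one. Its selected fraction is therefore at most $\rho+d\gamma$. For $\gamma=\delta^2/(2d)$ we obtain

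$$Q'\ge\frac{1-\delta^2/2}{1+\delta/2}\,Q\ge(1-\delta)Q.\tag{1}$$

For any diffuse prior, and for $Q$ and $\delta$ as in the definition,

$$\sum_cn_c\ln Q(c)-2\delta N-(K/\delta)^C\ \le\ \ln S(D)\ \le\ \ell(n).\tag{2}$$

Hence, if $D^M$ denotes $D$ repeated $M$ times,

$$\lim_{M\to\infty}M^{-1}\ln S(D^M)=\ell(n).\tag{3}$$

We say that a score satisfying (3) *tracks the likelihood*.

### Obstructions

A node $v\in A$ is an *obstruction* if

1. some parent of $v$ is not in $T$, and
2. no parent of $v$ is a child of all the other parents of $v$.

A node with at most one parent is never an obstruction.

The *family* of a node consists of the node and its parents. Let $\mathcal F$ consist of $T$ and the families of the nodes in $A$. We call $\mathcal F$ *acyclic* if its maximal members can be ordered as $F_1,F_2,\dots$ so that, for $j>1$, the overlap $F_j'=F_j\cap(F_1\cup\dots\cup F_{j-1})$ lies in a single earlier member. We put $F_1'=\emptyset$.

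### Example

Let $x$ and $y$ be two conditions that bring patients to a clinic, with separate causes $w$ and $z$. In $G_1$ there is no obstruction, and the sets $\{x,y\}$, $\{w,x\}$, $\{y,z\}$ form an acyclic collection. If $x$ also influences $y$, as in $G_2$, then $y$ is an obstruction: its two parents are not adjacent, and $z\notin T$.

## Structures That Can Be Scored

**Theorem 1.** Suppose $G$ has no obstruction.

(a) $\mathcal M(G)$ consists exactly of the products of arbitrary positive tables for the measured nodes outside $A$ with a distribution
$$Q_A\propto\exp\sum_{F\in\mathcal F}\theta_F$$
on $A$, where each $\theta_F$ is an arbitrary real function of the variables in $F$.

(b) For some diffuse prior, the score can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $K$, $N$ and $1/\varepsilon$.

(c) If $\mathcal F$ is acyclic, then for some diffuse prior the predictive probability of each record is a rational function of the preceding counts, and the score is exactly computable in polynomial time.

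**Proof** (a) Every member of $\mathcal M(G)$ has the stated form. Conversely, start with a positive factor for $T$ and one for each family in $A$. Visit the nodes of $A$ in reverse topological order. At node $v$, divide its factor by its sum over the values of $v$, which makes it a conditional table.

The divisor is a function of the parents of $v$. Since $v$ is not an obstruction, these parents lie either in $T$ or in the family of one of them, which has not yet been visited. Multiply the corresponding factor by the divisor. The overall product is unchanged. At the end, scale the factor for $T$ to be at most one and use it as $q$.

(b) Give the entries of the $\theta_F$ independent standard normal priors, and give the rows outside $A$ independent uniform priors.

To check diffuseness, take a parameterization with $\rho\ge\delta$. Mix each row with the uniform row, giving the latter weight $\delta^2/(8d)$. By (1), the new selected distribution is at least $(1-\delta/2)Q$. The logarithms of the new tables provide a vector $\theta$ with at most $dK$ entries, each of size $O(\ln(K/\delta))$.

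Now allow each entry to move by at most $\delta/(8d)$, and allow the rows outside $A$ to be $\delta/(4d)$-close to the new ones. Every resulting distribution is at least
$$(1-\delta/2)\,e^{-\delta/4}\,(1-\delta/4)\,Q\ge(1-\delta)Q.$$
This event has prior probability at least $\exp(-(K/\delta)^C)$ for a constant $C$.

The score is an explicit factor times $\int e^{-f}$, where
$$f(\theta)=\tfrac12\|\theta\|^2-\sum_{\text{records}}\ln Q_A(\text{record}).$$
The Hessian of $f$ is $I$ plus $N$ times the covariance of an indicator vector with at most $d$ ones. It therefore lies between $I$ and $(1+dN)I$. Given values and gradients of a function with Hessian between $I$ and $LI$, this integral can be approximated as required in time polynomial in the dimension, $L$ and $1/\varepsilon$ [10, Theorem 1.1]. Here the values and gradients are sums over at most $K$ cells.

(c) For acyclic $\mathcal F$, the distributions $Q_A$ are exactly the products of arbitrary positive tables $Q(F_j\setminus F_j'\mid F_j')$ [14]. Put independent uniform priors on their rows and on the rows outside $A$. There are at most $d$ tables, so taking all rows $\delta/d$-close shows that the prior is diffuse. The prediction for a record is the product, over the tables, of
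$$\frac{\text{entry count}+1}{\text{row count}+\text{row length}}.\qquad\square$$

Part (c) is the familiar calculation for decomposable models; compare [7]. For $G_1$ it uses Cooper's factorization $Q(x,y)Q(w\mid x)Q(z\mid y)$.

## Structures That Are Hard to Score

Every obstruction reduces to one of the three small structures in Table 2, which we call *cores*.

*Table 2.* The three cores.

| Core | Arcs among measured variables | Parents of $s$ | Constraint on the population |
|---|---|---|---|
| I | $x\to y\leftarrow z$ | $y$ | $x\perp z$ |
| II | $x\to y\leftarrow z$ | $x,y$ | $x\perp z$ |
| III | $x\leftarrow z\to t$, and $x,z,t\to y$ | $x,t,y$ | $x\perp t\mid z$ |

**Lemma 1.** If $G$ has an obstruction, then some core has the following property. For any ranges of the core, there are polynomially bounded ranges of $G$ and an identification of the cells of the core with some cells of $G$, such that

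(a) every selected distribution of the core is a selected distribution of $G$, with the same $\rho$; and

(b) for counts supported on these cells, $G$ and the core have the same $\ell(n)$.

**Proof** Let $v$ be an obstruction. Suppose it has nonadjacent parents $x,z$ with $z\notin T$. Choose these parents, and use core I if $x\notin T$ and core II if $x\in T$.

Otherwise, every nonadjacent pair of parents lies in $T$. Let $t$ be the last parent in a topological order. By condition 2, some parent $x$ is not adjacent to $t$, so $x,t\in T$. By condition 1, some parent $z$ is outside $T$. It is adjacent to both $x$ and $t$, with $z\to t$. Either direction of the arc between $x$ and $z$ imposes exactly the constraint $x\perp t\mid z$. Choose these three parents and use core III.

Follow a directed path from $v$ to $T$, stopping at its first node in $T$, which may be $v$ itself. Give every node on the path the range of $y$. Give the chosen parents their ranges in the core, and make all other measured variables one-valued. The cells of the core correspond to the cells in which all path nodes agree.

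For (a), let $v$ play the part of $y$, and let each later path node copy its predecessor.

For (b), take any $Q\in\mathcal M(G)$. The chosen parents satisfy the core's constraint in the population. Selection depends only on those of them that are in $T$ and on the last path node. Thus the marginal of $Q$ on the chosen parents and the last path node belongs to the core's model. This marginal gives each core cell at least the probability that $Q$ gives it. That proves one inequality, and (a) proves the other. $\square$

We reduce from the NP-complete maximum cut problem [9]. An instance is a graph with vertices $1,\dots,m$ and edge set $E$, together with an integer $1\le k\le|E|$. The question is whether the maximum cut size $k^*$ is at least $k$. By adding isolated vertices, we assume that $m\ge4$ is even and that the graph is not complete.

We use two standard formulations of this problem, by rank-one matrices [12] and by norm maximization (compare [3]). The notation $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $m$, and $\mathrm{KL}$ denotes Kullback–Leibler divergence.

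**Theorem 2.** For each core, a maximum cut instance can be converted in polynomial time into a database with empirical distribution $\hat P$ and rational numbers $\alpha\ge0$ and $0<\beta\le1$, with $1/\beta$ polynomially bounded, such that

(a) if $k^*\ge k$, some parameterization with $\rho\ge\beta$ has $\mathrm{KL}(\hat P\|Q)\le\alpha$;

(b) if $k^*<k$, every $Q$ in the core's model has $\mathrm{KL}(\hat P\|Q)\ge\alpha+\beta$.

For core I we can take $\alpha=0$. For cores II and III we can take $y$ binary.

**Proof for core I** Let $\Lambda$ be the set of symmetric $m\times m$ matrices $Y$ with unit diagonal that satisfy

$$Y_{ij}\ge-2,\qquad\sum_{ij\in E}Y_{ij}\le|E|-2k+1,\qquad\sum_{ij\notin E}Y_{ij}\le m^2.$$

Here $ij$ runs over unordered pairs of distinct vertices. In the coordinates $Y_{ij}+2$, the set $\Lambda$ is a product of two simplices. Each is defined by nonnegativity and an integer bound of at most $2m^2$ on the coordinate sum. Hence $\Lambda$ has at most $m^4$ vertices $Y^{(y)}$, with integer entries of absolute value at most $2m^2$.

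Let $e_i$ be the standard basis vectors. Let $B$ have first row $8m^2e_1$, and $i$th row $8m^2e_1+e_i$ for $i>1$. It is invertible, and the entries of its inverse are bounded by one in absolute value. Define the counts

$$n(x,y,z)=\big(BY^{(y)}B^{\mathsf T}\big)_{xz}.$$

They are polynomially bounded integers, each at least $64m^4-32m^4-2m^2>0$.

Suppose $\sigma\in\{\pm1\}^m$ cuts at least $k$ edges. Then $\sigma\sigma^{\mathsf T}$ satisfies every inequality defining $\Lambda$ with slack at least one. Its barycentric coordinates in each simplex are therefore at least $1/(2m^2)$. Multiplying them gives

$$\sigma\sigma^{\mathsf T}=\sum_yr_yY^{(y)},\qquad\sum_yr_y=1,\qquad r_y\ge\frac1{4m^4}.$$

Take $P(x,y,z)\propto r_y\,n(x,y,z)$. Its marginal on $(x,z)$ has rank one, so $x\perp z$. The selection probabilities $q(y)=1/(4m^4r_y)$ give $Q=\hat P$ and $\rho\ge1/(4m^4)$.

Conversely, suppose some $Q$ in the model has $\mathrm{KL}(\hat P\|Q)<\beta$. By Pinsker's inequality, $NQ=n+O^*(\sqrt\beta)$ in every cell. Let $r_y\propto1/q(y)$, with $\sum_yr_y=1$. The matrix $\sum_yr_yQ(\cdot,y,\cdot)$ is proportional to $P(x,z)$ and so has rank one.

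It follows that $Y=\sum_yr_yY^{(y)}\in\Lambda$ is within $O^*(\sqrt\beta)$ of a rank-one matrix. Its $2\times2$ minors give

$$Y_{ij}=Y_{1i}Y_{1j}+O^*(\sqrt\beta).$$

The case $i=j$ shows that $Y_{1i}=\sigma_i+O^*(\sqrt\beta)$ for some sign $\sigma_i$. Therefore

$$|E|-2k^*\le\sum_{ij\in E}\sigma_i\sigma_j\le|E|-2k+1+O^*(\sqrt\beta).$$

For a sufficiently small inverse polynomial $\beta\le1/(4m^4)$, this forces $k^*\ge k$. $\square$

**Proof for cores II and III** In core II, put $\kappa=1$ and regard $t$ as the constant 1. In core III, put $\kappa=3$ and let $t\in\{0,1\}$. Let $x\in\{1,\dots,m\}$ and $y\in\{\pm1\}$. Then $(x,t,y)$ has $W=(\kappa+1)m$ values.

*The database.* Orient the edges arbitrarily, and let $u_x\in\mathbb R^E$ be the signed incidence vector of vertex $x$. Then $\|u_x\|^2=\deg x$ and $\sum_xu_x=0$. For $\tau\in[-1,1]^m$, convexity gives

$$\Big\|\sum_x\tau_xu_x\Big\|^2=\sum_{ij\in E}(\tau_i-\tau_j)^2\le4k^*,\tag{4}$$

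with equality at the sign vector of a maximum cut. Put

$$R=2m,\qquad J=|E|+m,\qquad a_{xy}=(y\,u_x,\ Re_x)\in\mathbb R^J.$$

Let $z$ have $2J$ values. Give the functions of $z$ with sum zero the norm $\|f\|^2=\frac12\sum_zf(z)^2$, and embed $\mathbb R^J$ isometrically among them by $a\mapsto(a,-a)$. Let $1/\eta$ be a polynomially large integer, to be chosen last. Write $U_f=(1+\eta f)/(2J)$. For $a,f=O^*(1)$, Taylor's theorem gives

$$\mathrm{KL}(U_a\|U_f)=\frac{\eta^2}{2J}\big(\|a-f\|^2+O^*(\eta)\big).\tag{5}$$

The counts are $1/\eta+t\,a_{xy}(z)$. Thus, under $\hat P$, the triple $(x,t,y)$ is uniform and $z$ has conditional distribution $U_{ta_{xy}}$. Define

$$V_0=R^2(m-1)+2|E|,\qquad V=V_0-\frac{4k^*}m,\qquad\lambda=\frac{\eta^2}{(\kappa+1)JW}.$$

We will prove that

$$\inf_Q\mathrm{KL}(\hat P\|Q)=\lambda\big(V+O^*(\eta)\big),\tag{6}$$

and that the upper bound is achieved with $\rho=\eta/2$.

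*The lower bound.* We need only consider $Q$ with $\mathrm{KL}(\hat P\|Q)\le\lambda V$. Write $Q(z\mid x,t,y)=U_{f_{xty}}$. The chain rule and Pinsker's inequality give $f_{xty}=O^*(1)$. Hence, by (5),

$$\mathrm{KL}(\hat P\|Q)\ge\frac{\eta^2}{2JW}\Big(\sum_{x,t,y}\|f_{xty}-ta_{xy}\|^2-O^*(\eta)\Big).\tag{7}$$

Selection depends only on $(x,t,y)$, so $P(z\mid x,t,y)=Q(z\mid x,t,y)$. Consequently $P(z\mid x,t)=U_{p_{xt}}$, where
$$p_{xt}=\sum_yP(y\mid x,t)f_{xty}.$$

In core II, $p_{x1}$ equals a vector $p$ that does not depend on $x$. In core III, the ratio $P(z\mid x,1)/P(z\mid x,0)$ is a function of $x$ times a function of $z$. Take logarithms, subtract the average over $z$, and divide by $\eta$. This gives $p_{x1}-p_{x0}=p+O^*(\eta)$, again with $p$ independent of $x$.

Put
$$\tau_x=\sum_yy\,P(y\mid x,1),\qquad b_x=\sum_yP(y\mid x,1)\,a_{xy}=(\tau_xu_x,\ Re_x).$$
Up to $O^*(\eta)$, the vector $p-b_x$ is a linear combination of the errors $f_{xty}-ta_{xy}$. The coefficients are $P(y\mid x,1)$ and, in core III, also $-P(y\mid x,0)$. Their squares sum to at most $(\kappa+\tau_x^2)/2$. The Cauchy–Schwarz inequality turns (7) into

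$$\mathrm{KL}(\hat P\|Q)\ge\lambda\Big(\sum_x\omega_x\|p-b_x\|^2-O^*(\eta)\Big),\qquad\omega_x=\frac{\kappa+1}{\kappa+\tau_x^2}.\tag{8}$$

Note that $(1-\tau_x^2)/4\le\omega_x-1\le1$.

Projecting $p$ onto $\mathbb R^J$ can only decrease the sum in (8), so we bound its two blocks of coordinates separately. In each block the minimizing $p$ is a weighted mean. The last $m$ coordinates contribute at least

$$\begin{aligned}
R^2\Big(\sum_x\omega_x-\frac{\sum_x\omega_x^2}{\sum_x\omega_x}\Big)
&\ge R^2\Big(m-1+\Big(1-\frac2m\Big)\sum_x(\omega_x-1)\Big)\\
&\ge R^2(m-1)+\sum_x(1-\tau_x^2)\deg x.
\end{aligned}$$

The first step uses $\omega_x\le2$ and $\sum_x\omega_x\ge m$. The second uses $m\ge4$ and $R^2/8\ge m$.

Since $\omega_x\ge1$, the first $|E|$ coordinates contribute at least

$$\sum_x\tau_x^2\deg x-\frac1m\Big\|\sum_x\tau_xu_x\Big\|^2\ \ge\ \sum_x\tau_x^2\deg x-\frac{4k^*}m,$$

by (4). The two contributions add up to $V$.

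*The upper bound.* Let $\sigma$ be a maximum cut, and let $p$ be the average of the vectors $a_{x\sigma_x}$. Then $\sum_x\|a_{x\sigma_x}-p\|^2=V$.

In core II, let $x$ be uniform in the population, and let $z$ independently have distribution $U_p$. In core III, put $g_x=(a_{x\sigma_x}-p)/2$ and take

$$P(x,t,z)\propto\big(1+\eta g_x(z)\big)\big(1+\eta p(z)\big)^t.$$

In both cases the constraint in Table 2 holds, and $P(x,t)=(1+O^*(\eta))/W$. Define $p_{xt}$ by $P(z\mid x,t)=U_{p_{xt}}$. In core II, $p_{x1}=p$. In core III, $p_{x0}=g_x$ and $p_{x1}=a_{x\sigma_x}-g_x+O^*(\eta)$. So in both cases

$$\sum_{x,t}\|p_{xt}-ta_{x\sigma_x}\|^2=\frac{2V}{\kappa+1}+O^*(\eta).$$

Extend $P$ to $y$ by setting $P(y=-\sigma_x\mid x,t)=\eta$ and $P(z\mid x,t,y)=U_{f_{xty}}$, where

$$f_{x,t,-\sigma_x}=ta_{x,-\sigma_x},\qquad f_{x,t,\sigma_x}=\frac{p_{xt}-\eta\,ta_{x,-\sigma_x}}{1-\eta}=p_{xt}+O^*(\eta).$$

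This preserves $P(x,t,z)$. Finally, set $q(x,t,y)=\eta/(2W\,P(x,t,y))$, which is at most one for small $\eta$. Then $\rho=\eta/2$ and $Q(x,t,y)$ is uniform. By (5), $\mathrm{KL}(\hat P\|Q)=\lambda(V+O^*(\eta))$. This proves (6).

Choose $\eta$ so that the errors $O^*(\eta)$ in both bounds are less than $1/m$ in absolute value. The theorem holds with $\alpha=\lambda(V_0-(4k-1)/m)$ and $\beta=\lambda/m$. $\square$

The case of core I has a direct interpretation. Given a positive three-way table, it is NP-hard to decide whether Berkson's bias can account for it, that is, whether it arises from two independent causes by selection on their common effect.

**Theorem 3.** Fix a structure with an obstruction, a diffuse prior, and $0<\varepsilon<1$. With the ranges as part of the input, it is NP-hard to approximate $S(D)$ within a factor $\exp(N^{1-\varepsilon})$.

**Proof** Transfer the database of Theorem 2 to $G$ by Lemma 1, and repeat it until it has $N$ records. Let $H$ be the entropy of $\hat P$, and apply (2) with $\delta=\beta/8$. This gives

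$$\begin{aligned}
k^*\ge k&\ \Longrightarrow\ \ln S\ge-N(H+\alpha+\beta/4)-(K/\delta)^C,\\
k^*<k&\ \Longrightarrow\ \ln S\le-N(H+\alpha+\beta).
\end{aligned}$$

A polynomially large $N$ satisfies $(K/\delta)^C+2N^{1-\varepsilon}\le N\beta/4$. The possible estimates of $\ln S$ in the two cases are then separated by at least $N\beta/2$. Since $H$ can be computed within $\beta/8$ in polynomial time, an estimate decides whether $k^*\ge k$. $\square$

Causal discovery requires only the comparison of scores. The next theorem shows that this is also hard for Cooper's own structures. It uses no one-valued variables.

**Theorem 4.** Let $S_2$ and $S_3$ be the scores of $G_2$ and $G_3$ under any diffuse priors, and fix $0<\varepsilon<1$. With $w$ and $y$ binary and the ranges of $x$ and $z$ part of the input, it is NP-hard to distinguish

$$S_2(D)/S_3(D)\ge\exp(N^{1-\varepsilon})\qquad\text{from}\qquad S_2(D)/S_3(D)\le\exp(-N^{1-\varepsilon}).$$

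**Proof** Extend the distribution $\hat P$ for core II by a variable $w\in\{\pm1\}$ with

$$\hat P(w\mid x,y,z)=\tfrac12\big(1+\mu\,wy(-1)^x\big).$$

Here $\mu$ is an integer multiple of $\eta^2$ within $\eta^2$ of $\sqrt{2\lambda(V_0+(4k-2)/m)}$. A database of polynomial size has this empirical distribution. The variable $w$ is uniform given $x$. Because $m$ is even, it is also uniform given $y$.

Let $\Delta_j$ be the infimum of $\mathrm{KL}(\hat P\|Q)$ over $\mathcal M(G_j)$.

The members of $\mathcal M(G_2)$ are the products of a distribution from core II with an arbitrary positive table $Q(w\mid x)$. The best such table is uniform, and it adds $\mu^2/2+O(\mu^4)$ to the divergence. By (6),

$$\Delta_2=\lambda\Big(2V_0+\frac{4k-2-4k^*}m+O^*(\eta)\Big).$$

The members of $\mathcal M(G_3)$ are products $Q(w,x,y)Q(z\mid y)$, with the second factor arbitrary. Since $w\perp y$ under $\hat P$, the first factor can match $\hat P$ exactly, with $\rho=1$. The best second factor is $U_{\bar a}$, where $\bar a=\frac1m\sum_xa_{xy}$ is the same for both values of $y$. For each $y$ we have $\sum_x\|a_{xy}-\bar a\|^2=V_0$. By (5),

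$$\Delta_3=\lambda\big(2V_0+O^*(\eta)\big).$$

For a sufficiently small inverse polynomial $\eta$, one structure therefore has a parameterization with $\rho\ge\eta/2$ whose divergence is at least $\lambda/m$ below the other structure's infimum. It is $G_2$ if $k^*\ge k$, and $G_3$ otherwise. Repeat the database and apply (2) as in Theorem 3. $\square$

## Closed-Form Scores

We now ask when a formula like Cooper's exists, without any assumption from complexity theory.

Fix the ranges. A *prediction rule* assigns to each count vector a distribution for the next record. It scores a database by multiplying its successive predictions. We call the rule *rational* if its prediction for each cell is a fixed rational function of the counts, wherever the denominator is nonzero. The rule need not come from a prior.

The usual Dirichlet score is of this kind. So is the hybrid method of [4], read as a product over records, when its second submodel uses a Dirichlet estimate.

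**Theorem 5.** A structure has a rational rule that tracks the likelihood for every choice of ranges if and only if it has no obstruction and $\mathcal F$ is acyclic.

**Proof** Sufficiency follows from Theorem 1(c) and (3).

For necessity, fix ranges and a rational rule $(\phi_c)$ that tracks the likelihood. No $\phi_c$ is identically zero. Let $\Phi_c$ be the ratio of the top-degree homogeneous parts of its numerator and denominator. Let $X$ be the union of the zero sets of all these parts.

Take a positive integer vector $n\notin X$. The predictions made while reading $D^M$ have the form $\phi_c(jn+n')$, with $0\le n'\le n$. The numerator of $\phi_c$ cannot have higher degree than its denominator, since predictions are at most one. It cannot have lower degree, since the limit in (3) is finite. So $\phi_c(jn+n')\to\Phi_c(n)$ as $j\to\infty$, and (3) gives

$$\ell(n)=\sum_cn_c\ln\Phi_c(n),\qquad\Phi_c(n)>0,\qquad\sum_c\Phi_c(n)=1.\tag{9}$$

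By homogeneity and continuity, (9) holds for all positive real $n\notin X$.

We will restrict this identity to subspaces that may lie inside $X$. Fix a positive $b\notin X$, and let $n$ vary in an affine subspace. Expand the numerator and denominator of $\Phi_c(n+\zeta b)$ in powers of $\zeta$. Neither expansion vanishes identically, because $b\notin X$. For $n$ outside a proper algebraic subset of the subspace, the lowest terms give

$$\Phi_c(n+\zeta b)\sim\zeta^{j_c}\Psi_c(n)\qquad(\zeta\downarrow0),\tag{10}$$

where $j_c$ is a fixed integer and $\Psi_c$ is a nonzero rational function.

*Case 1: $G$ has an obstruction.* In the core of Lemma 1, make the parents of $y$ binary, and give $y$ one value for each of their joint values. Let $n$ be positive on the core cells and zero elsewhere. We have $\ell(n+\zeta b)\le\ell(n)$, and evaluation at any fixed positive $Q$ shows that $\ell(n+\zeta b)\to\ell(n)$.

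By (9) and (10), $j_c=0$ on the core cells. Since $\zeta\ln\zeta\to0$, for generic $n$ the core satisfies

$$\ell(n)=\sum_cn_c\ln\Psi_c(n),\qquad\sum_c\Psi_c(n)\le1,$$

where the sums run over core cells. Write $N=\sum_cn_c$. Whenever $n/N$ lies in the core's model, Gibbs' inequality forces $\Psi(n)=n/N$.

That model has nonempty interior. Indeed, take any positive $Q$ in which each $Q(\cdot\mid y)$ is sufficiently close to the point mass at the parent value named by $y$. The uniform distribution on the parents is then a positive mixture $\sum_yr_yQ(\cdot\mid y)$. The population $r_yQ(\cdot\mid y)$ has independent parents, and selection with $q(y)\propto Q(y)/r_y$ yields $Q$.

Since $\Psi$ is rational, $\Psi(n)=n/N$ identically. The infimum of the divergence from $n/N$ to the model is thus zero for generic $n$, so the model is dense in the simplex.

This is false. In every core, $P(z\mid x,t)$ is a mixture over $y$ of the distributions $Q(z\mid x,t,y)$, where $t$ is omitted in cores I and II. Suppose members of the model tend to a positive $Q^*$ in which $y$ is independent of its parents. Then $P(z\mid x,t)\to Q^*(z\mid x,t)$. In cores I and II, this limit cannot depend on $x$. In core III, the ratio $Q^*(z\mid x,1)/Q^*(z\mid x,0)$ must have rank one. We can choose $Q^*$ to violate these conditions.

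*Case 2: $G$ has no obstruction, but $\mathcal F$ is not acyclic.* Join two variables if they share a member of $\mathcal F$. Acyclicity holds exactly when this graph is chordal and each of its cliques lies in a member of $\mathcal F$ [2]. So there is either a chordless cycle on $\nu\ge4$ variables, or a minimal clique on $\nu\ge3$ variables that lies in no member.

Make these variables binary and the other measured variables one-valued. By Theorem 1(a), the model is log-linear. It is generated by the edges of the cycle in the first case, and by all sets of $\nu-1$ variables in the second.

For positive $n$, the maximum likelihood estimate $\hat Q(n)$ is the unique member of the model that matches the margins of $n/N$ on the generating sets [14]. It is continuous and semialgebraic, and $\nabla\ell=\ln\hat Q$. Differentiating (9) shows that $\ln(\hat Q_c/\Phi_c)$ is a rational function. The exponential of a nonconstant rational function is not algebraic, so $\hat Q_c$ is a constant multiple of $\Phi_c$. By (10) and continuity, $\hat Q$ is rational along every line segment of positive vectors.

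For nondecomposable graphical models, the failure of such rationality is known [11]. We check both of our cases directly.

For the cycle, let $n$ be the mixture that gives weight $1-u$ to the uniform distribution and weight $u/2$ to each of the two constant configurations. By symmetry and uniqueness, a configuration with $2j$ disagreeing edges has estimated probability proportional to $\xi^j$, for some $\xi>0$. Matching the expected number of disagreements gives

$$u=1-\frac{4\xi\,\Theta'(\xi)}{\nu\,\Theta(\xi)},\qquad\Theta(\xi)=\sum_j\binom{\nu}{2j}\xi^j.$$

This function of $\xi$ has distinct poles at $-\tan^2(\pi/2\nu)$ and $-\tan^2(3\pi/2\nu)$.

For the clique, put count $u$ in one cell of even parity and count 1 in every other cell. The fitted counts subtract some $\xi$ from each even cell and add it to each odd cell. Their products over the even and the odd cells must agree. With $h=2^{\nu-1}$, this gives

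$$u=\xi+\frac{(1+\xi)^h}{(1-\xi)^{h-1}},$$

which has a pole of order at least three.

In both cases $u$ is a rational function of $\xi$ of degree at least two. Rationality of $\hat Q$ would make $\xi$ a rational function of $u$. Degrees multiply under composition, so this is impossible. $\square$

## Approaches to Scoring under Selection

Theorems 1, 3 and 5 establish Table 1. The classification is especially restrictive for Cooper's design, in which each variable of interest has a private cause: a root with no other child. In that design, a parent of $s$ becomes an obstruction as soon as it has a second parent. The structures in which this never happens all belong to class 1. Within the design, therefore, Cooper's example already exhibits the only tractable arrangement of the ancestors of $s$.

The lower bounds cannot be avoided by changing to another diffuse prior. Nor can they be avoided by Monte Carlo methods, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

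They are, however, worst-case bounds, and Theorems 2 through 4 require some ranges to grow. With a few binary variables, numerical integration remains available. The hard databases for $G_2$ also do not fit that structure exactly. Our results thus leave room for methods that work when $G_2$ is correctly specified, and they do not affect the independence tests of [4]. We have not classified structures with hidden variables or with several selection variables.
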